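# Sharp Besov regularity of cutting directions for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting hyperplane methods for pseudomonotone equilibrium problems depend on the unit normal $u(x)$ of the cut at a point $x$. Lipschitz-type conditions and linesearches serve to control how fast this normal turns. We determine how much regularity of $u$ follows from pseudomonotonicity alone. Let $u$ be the direction of any Borel pseudomonotone map on an open subset of $\mathbb R^n$, $n\ge2$. We prove that $u$ belongs locally to $B^{1/2}_{2,\infty}$, and to $B^{1/2}_{p,4}$ for $1\le p<2$, with bounds independent of the map. Both estimates are optimal. They give the complete list of Besov spaces $B^s_{p,q}$, with $0<s<1$ and $1\le p,q\le\infty$, that locally contain all such fields. We apply them to a normalized linesearch, averaged over interior starting points, and to demand functions satisfying the weak axiom of revealed preference.

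**MSC:** 47H05; 46E35; 65K15; 90C33

**Keywords:** equilibrium problem; pseudomonotone; quasimonotone; cutting hyperplane; Besov space; velocity averaging

## 1 Introduction

Let $C\subseteq\mathbb R^n$, $n\ge 2$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem $\mathrm{EP}(f,C)$ of Blum and Oettli [1] asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C.$$
We write $\mathrm{Sol}(f,C)$ for its solution set. Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$. We use only the following conditions.

- **A₁.** $C$ is closed and convex, with nonempty interior.
- **A₂.** Each function $f(x,\cdot)$ is convex.
- **A₃.** $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

Each $x\in C$ then gives a convex cut $C(x)=\{y\in C:f(x,y)\le0\}$ containing $\mathrm{Sol}(f,C)$. An algorithm makes progress when the cut at a trial point has nearly the same normal as the cut at the current point. One way to arrange this is to assume Lipschitz-type continuity [2]. Anh, Tuan and Long [3] avoid that assumption by combining the cuts $C(x)$ with an Armijo-type linesearch. Their argument uses continuity of $f$, and gives no scale below which neighboring cuts agree. This raises a basic question: *how regular is the normal of the cut when only pseudomonotonicity is known?*

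For monotone maps the corresponding theory is classical. They are differentiable almost everywhere [4] and locally of bounded variation [5]. A pseudomonotone map stays pseudomonotone after multiplication by any positive function, so only its direction can be regular. Qualitative continuity and single-directionality properties have been studied in [6–8]. We know of no earlier quantitative estimate valid for the whole class.

The purpose of this paper is to answer the question in the Besov scale. Let $0<s<1$ and $1\le p,q\le\infty$. We show that the direction of every Borel pseudomonotone map on an open set lies locally in $B^s_{p,q}$ if and only if
$$s<\min\{\tfrac12,\tfrac1p\},\qquad\text{or}\qquad s=\tfrac12,\ p<2,\ q\ge4,\qquad\text{or}\qquad s=\tfrac1p,\ p\ge2,\ q=\infty. \tag{1.1}$$
In these cases the local norm has a bound independent of the map. No continuity is assumed, and the estimates also hold for quasimonotone maps that are nonzero almost everywhere.

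Our tools are related to two other subjects. Pseudomonotonicity allows only one sign change along each line, which gives a kinetic formulation like that of Jabin and Perthame [9]. Compensation arguments for such formulations yield $B^{1/3}_{3,\infty}$ regularity for Burgers and eikonal equations with finite entropy production [10, 11]. They also yield $B^{1/2}_{3,\infty}$ regularity for certain planar unit fields with square-integrable divergence [12]. We use the same compensation idea. To reach $B^{1/2}_{2,\infty}$ when the divergence is only a measure, we truncate the interaction kernel at a level proportional to the local oscillation of the field.

The exponent $4$ was discovered by Naor and Young [13] in a sharp inequality for the vertical $L^1$ increments of sets in the Heisenberg group. The case $p=1$ of our estimate is closely related to their theorem, and our counterexample adapts their idea of layered oscillations. A fourth-power estimate for intrinsic Lipschitz graphs, close to Lemma 3.3 below, appears in [14]. Our proof does not use these results. It combines a Moreau-type regularization with a Kármán–Howarth–Monin identity of the kind used in [15], and covers all $p<2$.

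Section 2 introduces the fields under study. Section 3 proves the estimates and their optimality. Applications are given in Section 4.

## 2 Cutting directions

We write $B_R$ for the open ball of radius $R$ about the origin, and $|\cdot|$ for the Euclidean norm or Lebesgue measure. The constants in $\lesssim$ never depend on the field considered.

Our estimates are local, so after translating and scaling we work on $B_4$. For a bounded Borel map $u:B_4\to\mathbb R^n$, put
$$\omega_p(u,t)=\sup_{|h|\le t}\|u(\cdot+h)-u\|_{L^p(B_1)},\qquad [u]_{s,p,q}=\big\|\big(2^{ks}\omega_p(u,2^{-k})\big)_{k\ge1}\big\|_{\ell^q}.$$
For $0<s<1$ this is the usual local seminorm of $B^s_{p,q}$.

A map $F$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. Its *direction* is $u=F/|F|$, with $u=0$ where $F=0$.

**Definition 2.1** A *quasimonotone unit field* on an open set $\Omega\subseteq\mathbb R^n$ is a Borel map $u:\Omega\to S^{n-1}\cup\{0\}$, nonzero almost everywhere, such that for all $x,y\in\Omega$,
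$$\langle u(x),y-x\rangle>0\quad\Longrightarrow\quad\langle u(y),y-x\rangle\ge0. \tag{2.1}$$

**Lemma 2.2**

(i) *Under* A₁–A₃, *every selection $F(x)\in\partial f(x,\cdot)(x)$ is pseudomonotone on $\operatorname{int}C$, and*
$$\mathrm{Sol}(f,C)\subseteq C(x)\subseteq\{y:\langle F(x),y-x\rangle\le0\}.$$

(ii) *The direction of a Borel pseudomonotone map on an open set is the mean of two quasimonotone unit fields without zeros.*

*Proof* (i) Both claims follow from A₃ and the inequality $\langle F(x),y-x\rangle\le f(x,y)$.

(ii) Fix a unit vector $e$. Let $u^\pm=u$ where $F\ne0$, and $u^\pm=\pm e$ where $F=0$. Condition (2.1) is clear if both points, or neither, are zeros of $F$. If $F(x)=0\neq F(y)$, pseudomonotonicity gives $\langle u(y),y-x\rangle\ge0$. This proves (2.1) for both orders of the pair. ∎

The main work takes place in the plane, where we write $z=(x,y)$ and
$$\delta_t\theta(x,y)=\theta(x,y+t)-\theta(x,y).$$
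Fix $L\ge1$. A *slope function* is a Borel function $\theta:\mathbb R^2\to[-L,L]$, equal to $-L$ for $|y|>L(|x|+3)+3$, such that
$$\theta(z)>v,\ \ t>0\quad\Longrightarrow\quad\theta\big(z+t(1,v)\big)\ge v. \tag{2.2}$$

**Lemma 2.3** *Let $u$ be a quasimonotone unit field on $B_3\subset\mathbb R^2$, and let $Z=\{u_2\le-1/L\}$. Then $\theta=-u_1/u_2$ extends from $Z$ to a slope function.*

*Proof* On $Z$ we have $\langle u,(1,v)\rangle=|u_2|(\theta-v)$. So (2.2) holds when both points lie in $Z$.

For $z\notin Z$, let $\theta(z)$ be the supremum of $-L$ and of all numbers $v$ such that
$$z=z_0+t(1,v)\quad\text{for some } z_0\in Z,\ t>0,\ \text{with } v<\theta(z_0).$$
This supremum is lower semicontinuous in $z$, so $\theta$ is Borel. It has the required range and equals $-L$ on the required set. Also, (2.2) now holds whenever its first point lies in $Z$.

Finally, let $z\notin Z$ and $\theta(z)>v>-L$. Then $z=z_0+t_0(1,v_0)$ with $z_0\in Z$, $t_0>0$ and $v<v_0<\theta(z_0)$. The chord from $z_0$ to $z+t(1,v)$ has slope in $(v,v_0)$. Applying (2.2) to this chord finishes the proof. ∎

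For $0<r\le1$, we regularize a slope function by
$$\tau_v=r\big(v,\tfrac12v^2\big),\qquad \theta_r(z)=\sup\{v\in\mathbb R:\theta(z-\tau_v)>v\}. \tag{2.3}$$
When $\theta$ is the slope of a family of convex graphs, this replaces each graph by its Moreau envelope.

## 3 Regularity results

We begin with the quadratic estimate in the plane.

**Lemma 3.1** *Let $u$ be a quasimonotone unit field on $B_3\subset\mathbb R^2$, extended by zero. Then*
$$\|u(\cdot+h)-u\|_{L^2(\mathbb R^2)}^2\lesssim|h|\qquad\forall h\in\mathbb R^2,$$
*with an absolute constant.*

*Proof* Angular integrals are over $[0,2\pi]$. Put $e_\alpha=(\cos\alpha,\sin\alpha)$ and $\chi_\alpha(a)=\mathbf 1\{\langle a,e_\alpha\rangle>0\}$. For $a,a'\in S^1\cup\{0\}$ we have $a=\frac12\int\chi_\alpha(a)e_\alpha\,d\alpha$ and
$$\begin{aligned}\int|\chi_\alpha(a)-\chi_\alpha(a')|\,d\alpha&\le\pi|a-a'|,\\ \int|\langle a,e_\alpha\rangle|\,|\chi_\alpha(a)-\chi_\alpha(a')|\,d\alpha&\le\pi|a-a'|^2.\end{aligned} \tag{3.1}$$
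The second inequality holds because $|\langle a,e_\alpha\rangle|\le|a-a'|$ wherever the indicators differ.

*Step 1: Smoothing.* Let $\phi$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$, so that $|\nabla\phi|\le\phi$. For $t>0$, let $\phi_t=t^{-2}\phi(\cdot/t)$ and
$$G_\alpha=\phi_t*\chi_\alpha(u),\qquad \nabla G_\alpha=\mu_\alpha e_\alpha+\nu_\alpha e_{\alpha+\pi/2},\qquad m=\int|\mu_\alpha|\,d\alpha.$$
For almost every $\alpha$, the function $\langle u,e_\alpha\rangle$ is nonzero almost everywhere in $B_3$. By (2.1), on almost every line with direction $e_\alpha$, the function $\chi_\alpha(u)$ is then almost everywhere the indicator of an interval. Hence
$$\int m\,dz\lesssim1. \tag{3.2}$$

For fixed $z$, let $U,U'$ be independent copies of $u(z-W)$, where $W$ has density $\phi_t$. Define
$$V(z)=\mathbb E|U-U'|^2,\qquad b(z)=\int G_\alpha(1-G_\alpha)\,d\alpha.$$
The function $b$ is smooth and positive, and $b^2\lesssim V$ by (3.1). For every constant $c$,
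$$|\nabla G_\alpha|\le t^{-1}\,\mathbb E|\chi_\alpha(U')-c|. \tag{3.3}$$
Taking $c=0$ and $c=1$ gives
$$|\nabla G_\alpha|\le\frac1t,\qquad\int|\nabla G_\alpha|\,d\alpha\le\frac{2b}t,\qquad|\nabla b|\le\frac{2b}t. \tag{3.4}$$

*Step 2: Compensation.* Put $\gamma=\beta-\alpha$, and let $\wedge$ denote the determinant of two vectors. Direct expansion gives
$$4|\nabla(\phi_t*u)|^2=\iint\cos\gamma\,\langle\nabla G_\alpha,\nabla G_\beta\rangle\,d\alpha\,d\beta,$$
$$\sin\gamma\,\langle\nabla G_\alpha,\nabla G_\beta\rangle=\nu_\alpha\mu_\beta-\mu_\alpha\nu_\beta+\cos\gamma\;\nabla G_\alpha\wedge\nabla G_\beta.$$
Fix $\varepsilon>0$ and use the variable truncation level $\lambda(z)=\varepsilon b(z)$. Then $4|\nabla(\phi_t*u)|^2=I_1+I_2+I_3$, where
$$\begin{aligned}
I_1&=\iint\frac{\lambda^2\cos\gamma}{\sin^2\gamma+\lambda^2}\,\langle\nabla G_\alpha,\nabla G_\beta\rangle,\\
I_2&=\iint\frac{\sin\gamma\cos\gamma}{\sin^2\gamma+\lambda^2}\,(\nu_\alpha\mu_\beta-\mu_\alpha\nu_\beta),\\
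I_3&=\iint K(\gamma,\lambda)\,\nabla G_\alpha\wedge\nabla G_\beta,\qquad K(\gamma,\lambda)=\frac{\sin\gamma\cos^2\gamma}{\sin^2\gamma+\lambda^2}.
\end{aligned}$$
Let $P(\gamma)=\lambda/(\sin^2\gamma+\lambda^2)$. Since $\int P\,d\gamma\le2\pi$, (3.4) yields
$$|I_1|\lesssim\frac{\varepsilon V}{t^2},\qquad|I_2|\lesssim\frac m{\varepsilon t}. \tag{3.5}$$

We integrate $I_3$ by parts in $z$. There is no term at infinity, by (3.4) and the exponential decay of $G_\alpha$. Thus
$$\int I_3\,dz=-\iint\Big(\int G_\alpha\,\partial_\lambda K\,d\alpha\Big)\,\nabla\lambda\wedge\nabla G_\beta\;d\beta\,dz. \tag{3.6}$$
The function $\partial_\lambda K=\cos\gamma\,P'(\gamma)$ is odd about every multiple of $\pi$. So it has a primitive vanishing on $\frac\pi2+\pi\mathbb Z$. This primitive is bounded in modulus by $P$, because $P$ is monotone on each quarter period. Now $G_\alpha=\mathbb E\chi_\alpha(U)$, and for $U\neq0$ the function $\alpha\mapsto\chi_\alpha(U)$ is the indicator of a half circle. Therefore
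$$\Big|\int G_\alpha\,\partial_\lambda K\,d\alpha\Big|\le2\,\mathbb E\Lambda_\beta,\qquad \Lambda_\beta=\frac{\lambda\,\mathbf 1\{U\ne0\}}{\langle U,e_\beta\rangle^2+\lambda^2}.$$
Differentiating $b$ in the direction $e_\beta$, we also find
$$|\nabla\lambda\wedge\nabla G_\beta|\le|\nabla\lambda||\mu_\beta|+\varepsilon m|\nu_\beta|+\varepsilon|\nu_\beta|\int|\sin\gamma||\nu_\alpha|\,d\alpha.$$
Since $\Lambda_\beta\le1/\lambda$, the first two terms contribute $O(m/t)$ to (3.6) at each $z$.

For the third term, use $|\sin\gamma|\le|\langle U,e_\alpha\rangle|+|\langle U,e_\beta\rangle|$, valid for $U\ne0$. We have
$$\Lambda_\beta|\langle U,e_\beta\rangle|\le\tfrac12,\qquad\int\Lambda_\beta|\nu_\beta|\,d\beta\le\frac{2\pi}t.$$
Also, (3.1) and (3.3) with $c=\chi_\alpha(U)$ give
$$\int|\langle U,e_\alpha\rangle||\nu_\alpha|\,d\alpha\le\frac\pi t\,\mathbb E\big(|U-U'|^2\,\big|\,U\big).$$
So the third term contributes $O(\varepsilon(b^2+V)/t^2)=O(\varepsilon V/t^2)$.

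Combining these bounds with (3.2) and (3.5), and optimizing over $\varepsilon$, we obtain
$$t^2\|\nabla(\phi_t*u)\|_2^2\lesssim\inf_{\varepsilon>0}\Big(t+\frac t\varepsilon+\varepsilon\int V\Big)\lesssim t+\Big(t\int V\Big)^{1/2}. \tag{3.7}$$

*Step 3: A differential inequality.* Choose $c_0>0$ such that the characteristic function of $\phi$ is at least $\frac12$ on $B_{c_0}$. Put
$$S(t)=\int\min\{c_0^2,t^2|\xi|^2\}\,|\mathcal Fu(\xi)|^2\,d\xi,$$
where $\mathcal F$ is the Fourier transform. The function $S$ is locally Lipschitz on $(0,\infty)$, and $S(0+)=0$. By Plancherel's theorem,
$$\int V=2\big(\|u\|_2^2-\|\phi_t*u\|_2^2\big)\lesssim S(t),\qquad tS'(t)\lesssim t^2\|\nabla(\phi_t*u)\|_2^2\quad\text{for a.e. }t.$$
Hence (3.7) gives $tS'\lesssim t+\sqrt{tS}$, and so $(\sqrt{S+t})'\lesssim t^{-1/2}$. Integration gives $S(t)\lesssim t$. The lemma follows from $\|u(\cdot+h)-u\|_2^2\lesssim S(|h|)$. ∎

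In the next three lemmas, $\theta$ is a slope function, $\theta_r$ is given by (2.3), and constants may depend on $L$.

**Lemma 3.2** *The function $\theta_r$ is Borel, takes values in $[-L,L]$, and has the following properties.*

(i) *$\theta(z-\tau_v)>v$ for $v<\theta_r(z)$, and $\theta(z-\tau_v)\le v$ for $v>\theta_r(z)$.*

(ii) *$|\delta_t\theta_r|\le\sqrt{2|t|/r}$.*

(iii) *The distribution $g=\partial_x\theta_r+\frac12\partial_y(\theta_r^2)$ is a function with $0\le g\le1/r$.*

*Proof* Suppose that $\theta(z-\tau_v)>v$, $a>0$ and $|t|<ra^2/2$. The chord from $z-\tau_v$ to $z+(0,t)-\tau_{v-a}$ points to the right and has slope
$$v-\frac a2+\frac t{ra}\in(v-a,v).$$
By (2.2), $\theta(z+(0,t)-\tau_{v-a})>v-a$. Taking $t=0$ proves (i), and general $t$ proves (ii). By (i), rational $v$ suffice in (2.3), so $\theta_r$ is Borel. The range is clear.

Let $\varphi\ge0$ be a test function. By (i),
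$$\langle g,\varphi\rangle=-\int_{-L}^L\int\mathbf 1\{\theta(z)>v\}\,(\varphi_x+v\varphi_y)(z+\tau_v)\,dz\,dv.$$
For almost every $v$ the set $\{\theta=v\}$ is null. By (2.2), the indicator then has nonnegative distributional derivative in the direction $(1,v)$. So $\langle g,\varphi\rangle\ge0$. Since $d\tau_v/dv=r(1,v)$, integrating first in $v$ gives
$$\langle g,\varphi\rangle=\frac1r\int\big[\varphi(z+\tau_{-L})-\varphi(z+\tau_{\theta(z)})\big]\,dz\le\frac1r\int\varphi.$$
This proves (iii). ∎

Write $\Sigma_R=\{(x,y):|x|\le R\}$. Within each such strip, $\theta+L$, $\theta_r+L$ and $g$ vanish outside a bounded set independent of $\theta$ and $r$. Put
$$A_{k,r}=\sup_{|t|\le2^{-k}}\|\delta_t\theta_r\|_{L^4(\Sigma_{2+2L})}.$$

**Lemma 3.3** *We have $\sum_{k\ge0}(2^{k/2}A_{k,r})^4\lesssim1/r$.*

*Proof* Fix a smooth compactly supported function $\zeta=\zeta(x)\ge0$, equal to $1$ for $|x|\le2+2L$. Let $w_t=\delta_t\theta_r$. We first show that
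$$\int\zeta^4w_h^4\,dz=\int_0^h\!\!\int\big[2(\zeta^4)'w_t^3+6\zeta^4w_t^2\,\delta_tg\big]\,dz\,dt. \tag{3.8}$$

Suppose that $\theta_r$ is Lipschitz. Then $w=w_t$ satisfies
$$w_x+\theta_rw_y+w\,\partial_y\theta_r+ww_y=\delta_tg,\qquad\partial_tw=\partial_y\theta_r+w_y.$$
Multiplying the first equation by $3w^2$ and integrating in $y$ gives
$$\partial_x\int w^3\,dy+\frac12\,\partial_t\int w^4\,dy=3\int w^2\,\delta_tg\,dy,$$
which implies (3.8).

In general, let $\theta^\varepsilon=\rho_\varepsilon*\theta_r$ be a standard mollification in $y$. It is Lipschitz, and satisfies the equation of Lemma 3.2(iii) with right-hand side
$$g^\varepsilon=\rho_\varepsilon*g-\frac12\int\rho_\varepsilon'(y')\big(\theta_r(x,y-y')-\theta^\varepsilon(x,y)\big)^2\,dy'.$$
By Lemma 3.2(ii), $\theta^\varepsilon\to\theta_r$ uniformly and $g^\varepsilon$ is bounded uniformly in $\varepsilon$. Hence $g^\varepsilon\to g$ weakly-$*$, and (3.8) passes to the limit.

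Put $\tilde g=\zeta^2g$. Lemma 3.2(iii) gives
$$\|\tilde g\|_2^2\le\frac1r\int\zeta^4g=-\frac1r\int(\zeta^4)'(\theta_r+L)\lesssim\frac1r.$$
Let $\Delta_j$, $j\in\mathbb Z$, be the Fourier projection onto $2^j\le|\xi_2|<2^{j+1}$. For $k\ge0$ define
$$a_k=2^{k/2}\sup_{|t|\le2^{-k}}\|\zeta w_t\|_4,\qquad\bar a_k=\sup_{j\ge k}2^{(k-j)/4}a_j,\qquad d_k=\sum_j2^{-|j-k|/4}\|\Delta_j\tilde g\|_2.$$
The numbers $\bar a_k$ are finite by Lemma 3.2(ii). Young's inequality gives $\sum_kd_k^2\lesssim1/r$.

Let $0<t\le2^{-k}$ and $H=\zeta^2w_t^2$. For $j\le k$,
$$\|\Delta_jH\|_2\le2^{-k}a_k^2,\qquad\|\Delta_j\delta_t\tilde g\|_2\lesssim2^{j-k}\|\Delta_j\tilde g\|_2.$$
For $j>k$, the identity $\delta_sw_t=\delta_tw_s$ and Hölder's inequality give
$$\|\Delta_jH\|_2\lesssim\|\delta_{2^{-j}}H\|_2\lesssim2^{-(j+k)/2}a_ja_k.$$
Summing over $j$, we get $|\int H\,\delta_t\tilde g|\lesssim2^{-k}a_k\bar a_kd_k$. Inserting this in (3.8) yields
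$$a_k^4\lesssim2^{-k/2}a_k^3+a_k\bar a_kd_k,\qquad\text{hence}\qquad a_k\lesssim2^{-k/2}+(\bar a_kd_k)^{1/3}.$$
For $j\ge k$ we have $\bar a_jd_j\le2^{(j-k)/2}\bar a_kd_k$. So the last bound also holds with $\bar a_k$ on the left. It follows that $\bar a_k\lesssim2^{-k/2}+d_k^{1/2}$, and summing fourth powers proves the lemma. ∎

We now transfer this estimate back to $\theta$.

**Lemma 3.4** *For $1\le p<2$,*
$$\sum_{k\ge0}\Big(2^{k/2}\sup_{|t|\le2^{-k}}\|\delta_t\theta\|_{L^p(\Sigma_2)}\Big)^4\lesssim1,$$
*with a constant depending only on $p$ and $L$.*

*Proof* On a line of slope $v$, (2.2) shows that every point with $\theta<v$ precedes every point with $\theta>v$. Moreover, $\{\theta>-L\}$ is bounded within each strip. So, for fixed $R$,
$$\big|\{z\in\Sigma_R:\theta(z)>v>\theta(z+\sigma(1,v))\}\big|\lesssim|\sigma|. \tag{3.9}$$

Let $0<a\le L/2$, $|v'-v|\le5a$ and $|\sigma|\le3ra$. Put $v_1=v+a/3$ and $v_2=v+2a/3$, and write
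$$\sigma(1,v')=\sigma_2(1,v_2)+\sigma_1(1,v_1),\qquad|\sigma_i|\lesssim ra.$$
At the intermediate point $z+\sigma_2(1,v_2)$, either $\theta<v_2$ or $\theta>v_1$. Two applications of (3.9) therefore give
$$\big|\{z\in\Sigma_R:\theta(z)\ge v+a,\ \theta(z+\sigma(1,v'))\le v\}\big|\lesssim ra. \tag{3.10}$$

We have $\tau_v-\tau_{v+ia}=-ira\,(1,v+ia/2)$. Apply Lemma 3.2(i) at the levels $v+ia$ with $i=-1,2,3$, and then (3.10). This shows that, for $z\in\Sigma_2$ outside a set $E_v$ of measure $O(ra)$,
$$\begin{aligned}
\theta(z)\ge v&\ \Longrightarrow\ \theta_r(z+\tau_v)\ge v-a,\\
\theta(z)\le v+a&\ \Longrightarrow\ \theta_r(z+\tau_v)\le v+2a,\\
\theta(z)\ge v+4a&\ \Longrightarrow\ \theta_r(z+\tau_v)\ge v+3a.
\end{aligned}$$

Partition $\{z\in\Sigma_2:\delta_t\theta(z)>4a\}$ according to $v\le\theta(z)<v+a$, with $v\in a\mathbb Z$. There are $O(1/a)$ pieces. Remove from each piece the points for which $z$ or $z+(0,t)$ lies in $E_v$, and translate the rest by $\tau_v$. On the translated piece,
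$$\delta_t\theta_r\ge a\qquad\text{and}\qquad v-a\le\theta_r\le v+2a.$$
Thus the translated pieces overlap at most four times, and they lie in $\Sigma_{2+2L}$. Negative increments are treated by replacing $t$ with $-t$. By Chebyshev's inequality, for $|t|\le2^{-k}$,
$$\big|\{z\in\Sigma_2:|\delta_t\theta|>4a\}\big|\lesssim a^{-4}A_{k,r}^4+r.$$
This also holds for $a>L/2$, since the set is then empty.

Let $a$ decrease to $r^{-1/4}A_{k,r}$. We find that $|\delta_t\theta|\le4r^{-1/4}A_{k,r}$ outside a set of measure $O(r)$. Use this with $r=2^{-j}$ to bound the decreasing rearrangement of $|\delta_t\theta|$, whose support in $\Sigma_2$ has bounded measure. The result is
$$\sup_{|t|\le2^{-k}}\|\delta_t\theta\|_{L^p(\Sigma_2)}\lesssim\sum_{j\ge1}2^{-j/p+j/4}A_{k,2^{-j}}.$$
Multiply by $2^{k/2}$ and take the $\ell^4$ norm in $k$. By Lemma 3.3, this norm is $O\big(\sum_j2^{-j/p+j/2}\big)$, which is finite because $p<2$. ∎

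The last lemma lets us pass to higher dimensions. For orthonormal vectors $e,e'$, let $\hat a$ be the direction of the projection of $a$ onto their span.

**Lemma 3.5** *For each $\kappa\in(0,1)$ there is $c>0$, independent of $n$, with the following property. Let $a,b,e\in S^{n-1}$ satisfy $\kappa\le\sqrt n\,|\langle a,e\rangle|\le1/\kappa$. If $e'$ is a uniform random unit vector orthogonal to $e$, then with probability at least $\frac12$,*
$$|\langle\hat a,e\rangle|\ge c\qquad\text{and}\qquad|\hat a-\hat b|\ge c|a-b|.$$

*Proof* Put $a_1=\langle a,e\rangle$ and $b_1=\langle b,e\rangle$. We may assume $a_1>0$. There is an absolute constant $c_1>0$ such that, for $w\perp e$, each of the two inequalities
$$c_1|w|\le\sqrt n\,|\langle w,e'\rangle|\le|w|/c_1$$
has probability at least $\frac34$. So, with probability at least $\frac34$, the slope $\langle a,e'\rangle/a_1$ has modulus at most $1/(c_1\kappa)$. This proves the first assertion, and also the second when $b_1\le0$.

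If $b_1>0$, then $w=a/a_1-b/b_1$ is orthogonal to $e$. The distance from $a$ to the ray through $b$ is at least $|a-b|/2$, so $|w|\ge|a-b|/(2a_1)$. With probability at least $\frac34$, the slopes of $\hat a$ and $\hat b$ therefore differ by at least $c_1\kappa|a-b|/2$. When the first slope is also bounded as above, taking arctangents proves the claim. ∎

**Theorem 3.6** *Let $n\ge2$. Let $u$ be the direction of a Borel pseudomonotone map on $B_4\subset\mathbb R^n$, or a quasimonotone unit field on $B_4$. Then*
$$[u]_{1/2,2,\infty}\le K(n),\qquad[u]_{1/2,p,4}\le K(n,p)\quad(1\le p<2),$$
*where the constants do not depend on $u$.*

*Proof* By Lemma 2.2(ii), we may assume that $u$ is a quasimonotone unit field. Let $1\le p\le2$. Fix a small $\kappa=\kappa(n)\le1/\sqrt n$, and call a unit vector $e$ *good at $x$* if $\sqrt n\,|\langle u(x),e\rangle|\ge\kappa$. Put
$$J(\rho)=\int_{B_2}\int_{\{e\text{ good at }x\}}|u(x+\rho e)-u(x)|^p\,de\,dx.$$

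Let $x\in B_1$ and $|y-x|\le t\le\frac12$, with $u(x),u(y)\ne0$. Outside two slabs of width $O(\kappa t)$, every $z\in x+B_t$ is seen in a good direction from both $x$ and $y$. For small $\kappa$, such points fill at least half of that ball. Average the triangle inequality over these points and integrate in $x$. This gives
$$\omega_p(u,t)^p\lesssim\sup_{0<\rho\le2t}J(\rho).$$

Consider planes $\Pi=x^\perp+\operatorname{span}(e,e')$. Here $(e,e')$ is a uniformly distributed orthonormal pair, and $x^\perp$ ranges with Lebesgue measure over the points of $B_2$ orthogonal to that pair. The disc of radius $3$ about $x^\perp$ in $\Pi$ lies in $B_4$. Projection onto $\Pi$ preserves (2.1). So, by Fubini's theorem, $\hat u$ is a quasimonotone unit field on this disc for almost every $\Pi$.

Use $e$ as the vertical axis of $\Pi$. With $c$ from Lemma 3.5, put
$$\sigma_\Pi(t)=\sup_{0<\rho\le t}\big\|\mathbf 1\{|\hat u_2|\ge c\}\,\delta_\rho\hat u\big\|_{L^p(D)},$$
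where $D$ is the concentric disc of radius $2$. Lemma 3.5 and Fubini's theorem give
$$\omega_p(u,t)^p\lesssim\int\sigma_\Pi(2t)^p\,d\Pi. \tag{3.11}$$
For $p=2$, the first estimate now follows from Lemma 3.1.

Let $p<2$, and apply Lemma 2.3 to $\hat u$ with $L=2/c$. Suppose that $\hat u_2(z)\le-c$. If $z+(0,\rho)\in Z$, then $|\delta_\rho\hat u(z)|\le|\delta_\rho\theta(z)|$. Otherwise $|\delta_\rho\hat u(z)|\ge c/2$. By Lemma 3.1, the second case occurs on a set of measure $O(\rho)$, which contributes $O(\rho^{1/p})$ to the norm. Points with $\hat u_2\ge c$ are treated by reflection.

Since $1/p>\frac12$, Lemma 3.4 shows that $(2^{k/2}\sigma_\Pi(2^{-k}))_{k\ge0}$ is bounded in $\ell^4$, uniformly in $\Pi$. Minkowski's inequality in (3.11) completes the proof. ∎

These two estimates contain all the Besov regularity that is available.

**Theorem 3.7** *Let $n\ge2$, $0<s<1$ and $1\le p,q\le\infty$. The following are equivalent.*

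(a) *$[u]_{s,p,q}<\infty$ for the direction $u$ of every Borel pseudomonotone map on $B_4$.*

(b) *These seminorms have a common bound.*

(c) *Condition (1.1) holds.*

*Moreover, there is a continuous pseudomonotone map on $\mathbb R^n$, without zeros, whose direction satisfies $[u]_{1/2,1,q}=\infty$ for every $q<4$.*

*Proof* Theorem 3.6 and the bound $|u|\le1$ show that (c) implies (b). Clearly (b) implies (a).

The monotone map $F(x)=(\operatorname{sign}x_1,1,0,\dots,0)$ has $\omega_p(u,t)\gtrsim t^{1/p}$. This excludes $s>1/p$, and $s=1/p$ with $q<\infty$. The last assertion of the theorem excludes $s>\frac12$, and $s=\frac12$ with $q<4$. So it remains to prove that assertion.

Let $Q=(-\frac12,\frac12)^2$. Choose $\varepsilon_k>0$ with
$$\sum_k\varepsilon_k^4\le\tfrac1{16},\qquad\sum_k\varepsilon_k^q=\infty\quad\text{for all }q<4.$$
Starting from $\theta^0(x,y)=x$, we construct smooth functions $\theta^k$, equal to $x$ outside $Q$. The functions $g^k=\theta^k_x+\theta^k\theta^k_y$ will satisfy
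$$g^k\ge\tfrac14,\qquad\int_Q(g^k-1)^2\le\sum_{j\le k}\varepsilon_j^4. \tag{3.12}$$

Suppose that $\theta^{k-1}$ is given. The open set $O=\{z\in Q:|g^{k-1}-1|<\frac12\}$ has measure at least $\frac34$. The equation $T_x+\theta^{k-1}T_y=0$ has a smooth solution with $T_y>0$, obtained by labeling each characteristic by its height at $x=0$.

Choose a smooth function $0\le\xi\le1$ with $\int\xi\ge\frac12$, supported in finitely many small disjoint closed squares in $O$. Multiplying $T$ by a constant on each square, we may assume $|T_y-1|\le\frac12$ there. For small $\eta>0$, put
$$\theta^k=\theta^{k-1}+\varepsilon_k\eta\,\xi\cos(T/\eta^2),\qquad h_k=\pi\eta^2.$$
As $\eta\to0$ we have, uniformly,
$$g^k-g^{k-1}=-\tfrac12\varepsilon_k^2\,\xi^2T_y\sin(2T/\eta^2)+O(\eta).$$
This difference is supported in $O$, is bounded by $\frac34\varepsilon_k^2+o(1)$, and tends weakly to zero. So (3.12) holds for small $\eta$. Also,
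$$|\delta_{h_k}\theta^k|=2\varepsilon_k\eta\,\xi\,\Big|\sin\frac{\pi T_y}2\Big|\,\Big|\sin\Big(\frac T{\eta^2}+\frac{\pi T_y}2\Big)\Big|+O(\eta^2).$$
The last sine factor, in modulus, tends weakly to $2/\pi$. Hence, for small $\eta$ and an absolute constant $c_2>0$,
$$\|\delta_{h_k}\theta^k\|_{L^1(Q)}\ge c_2\varepsilon_k\sqrt{h_k}.$$
We also require that the $h_k$ be distinct negative powers of $2$, and that
$$\|\theta^k-\theta^{k-1}\|_\infty\le2^{j-k-2}c_2\varepsilon_j\sqrt{h_j}\qquad(1\le j<k).$$
Then $\theta^k$ converges uniformly to a continuous function $\theta$ with
$$\|\delta_{h_k}\theta\|_{L^1(Q)}\ge\tfrac12c_2\varepsilon_k\sqrt{h_k}\qquad\forall k. \tag{3.13}$$

The solutions of $Y'=\theta^k(x,Y)$ foliate the plane. They are convex, since $Y''=g^k>0$. The map $F^k=(\theta^k,-1)$ gives outer normals to their nested epigraphs. If $\langle F^k(z),z'-z\rangle\ge0$, then $z'$ lies on or below the graph through $z$. So $z$ lies in the epigraph of the solution through $z'$, and $\langle F^k(z'),z'-z\rangle\ge0$. Thus each $F^k$ is pseudomonotone.

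Condition (2.1) passes to the limit $F=(\theta,-1)$. If $\langle F(z),z'-z\rangle\ge0$, apply it to the pair $z,\ z'+tF(z)$ and let $t\downarrow0$. This shows that $F$ is pseudomonotone.

Finally, the map $x\mapsto(\theta(x_1,x_2),-1,0,\dots,0)$ is pseudomonotone on $\mathbb R^n$. By (3.13), its direction satisfies $\omega_1(u,h_k)\gtrsim\varepsilon_k\sqrt{h_k}$. Hence $[u]_{1/2,1,q}=\infty$ for $q<4$. ∎

In particular, the direction of a continuous pseudomonotone map without zeros need not be locally of bounded variation.

In probability, the exponent $\frac12$ holds with a constant that is also independent of the dimension.

**Theorem 3.8** *For every $\eta>0$ there is $M(\eta)$ with the following property. Let $u$ be the direction of a Borel pseudomonotone map on $\mathbb R^n$, $n\ge2$. Let $X$ be standard Gaussian, and let $e$ be an independent uniform unit vector. Then*
$$\mathbb P\big(|u(X+te)-u(X)|>M(\eta)\sqrt t\,\big)\le\eta\qquad(0<t\le1).$$

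*Proof* By Lemma 2.2(ii), it suffices to treat quasimonotone unit fields. Choose $\kappa=\kappa(\eta)$, independently of $n$, so that $\kappa\le\sqrt n\,|\langle u(X),e\rangle|\le1/\kappa$ with probability at least $1-\eta/2$. Take $e'$ and $c$ as in Lemma 3.5.

Conditionally on $e,e'$ and on the plane $X+\operatorname{span}(e,e')$, the point $X$ is a standard planar Gaussian. Apply Lemma 3.1 around each square of a unit grid in that plane, and sum with Gaussian weights. This gives $\mathbb E|\hat u(X+te)-\hat u(X)|^2\lesssim t$ with an absolute constant. By Lemma 3.5 and Chebyshev's inequality, the probability in question is at most $\eta/2+O((cM)^{-2})$. ∎

## 4 Applications to linesearches and market demand

Assume A₁–A₃ and $B_4\subseteq C$. Let $u$ be the direction of a Borel selection of $\partial f(x,\cdot)(x)$. By Lemma 2.2(i), Theorem 3.6 applies to $u$.

Fix $\gamma\in(0,1)$ and put $t_m=\gamma^m/4$. For $x\in B_1$ with $u(x)\ne0$, let $m(x)$ be the least integer $m\ge0$ such that
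$$\langle u(z),u(x)\rangle\ge\tfrac12,\qquad z=x-t_mu(x). \tag{4.1}$$
Set $m(x)=\infty$ if there is no such integer. If $u(x)=0$, then $x$ is a solution, and we set $m(x)=0$.

Rule (4.1) is a normalized Armijo-type test. When it holds, the half-space $\{y:\langle u(z),y-z\rangle\le0\}$ contains $\mathrm{Sol}(f,C)$ and has distance at least $t_m/2$ from $x$.

**Corollary 4.1** *Under these assumptions, with constants depending only on $n$,*
$$\int_{B_1}\sup_{|y-x|\le t}|u(y)-u(x)|^3\,dx\lesssim t\qquad(0<t\le\tfrac14).$$
*Consequently,*
$$|\{x\in B_1:m(x)>m\}|\lesssim\gamma^m,\qquad\int_{B_1}m(x)\,dx\lesssim\frac1{1-\gamma}.$$

*Proof* For the first estimate, Lemma 2.2(ii) lets us assume that $u$ is a quasimonotone unit field without zeros. Let $|y-x|\le t$, and let $\varphi$ be the angle between $u(x)$ and $u(y)$. Consider the unit vectors $e$ with
$$\langle u(y),e\rangle>0>\langle u(x),e\rangle.$$
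For these vectors, (2.1) gives $|u(y+\rho e)-u(x)|\ge|\langle u(x),e\rangle|$ whenever $0<\rho\le t$. The integral of $\langle u(x),e\rangle^2$ over this wedge is a dimensional constant times $\int_0^\varphi\sin^2\alpha\,d\alpha\gtrsim\varphi^3$. Hence
$$|u(y)-u(x)|^3\lesssim t^{-n}\int_{B_{2t}}|u(x+h)-u(x)|^2\,dh.$$
Integrating in $x$ and using Theorem 3.6 proves the first estimate.

If $m(x)>m$, then (4.1) fails at step $m$, so $|u(z)-u(x)|>\frac12$. The remaining claims follow from Chebyshev's inequality and summation over $m$. ∎

So the linesearch stops at almost every point, and its mean cost is bounded independently of $f$, even when $f$ is discontinuous. This is an average over starting points. It is not a worst-case iteration bound, since the iterates of an algorithm may concentrate on the exceptional sets.

In market models, the budget identity determines a demand vector from its direction. Our estimates then apply to the demand itself.

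**Corollary 4.2** *Let $d:(0,\infty)^n\to[0,\infty)^n$ be Borel, with $\langle\pi,d(\pi)\rangle=1$. Assume the weak axiom*
$$\langle\pi',d(\pi)\rangle\le1\quad\Longrightarrow\quad\langle\pi,d(\pi')\rangle\ge1.$$
*Then $d$ lies locally in every space $B^s_{p,q}$ listed in (1.1), with bounds independent of $d$.*

*Proof* Given the budget identity, the axiom says exactly that $-d$ is pseudomonotone. Its direction $u$ satisfies
$$d(\pi)=\frac{u(\pi)}{\langle\pi,u(\pi)\rangle},\qquad|\langle\pi,u(\pi)\rangle|\ge\min_i\pi_i.$$
On compact sets of prices we therefore have $|d(\pi)-d(\pi')|\lesssim|u(\pi)-u(\pi')|+|\pi-\pi'|$. Theorem 3.7 now applies. ∎

## 5 Conclusion

Pseudomonotonicity alone gives the cutting directions of a finite-dimensional equilibrium problem half a derivative in the interior of the feasible set. The endpoint spaces are $B^{1/2}_{2,\infty}$ and, for $1\le p<2$, $B^{1/2}_{p,4}$, and the bounds do not depend on the bifunction. Neither the order $\frac12$ nor the exponent $4$ can be improved, even for continuous maps without zeros. These estimates are the pseudomonotone counterpart of the bounded variation of monotone maps.
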